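# Sharp convergence thresholds for the moment closure of leaky integrate-and-fire neurons after an input step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure of Vinci, Benzi and Mattia obtains the firing rate of a neuronal population from $N$ moments of the membrane potential and $N$ Fokker-Planck eigenmodes. We determine its behavior as $N\to\infty$ for uncoupled leaky integrate-and-fire neurons, without refractoriness or lower barrier, relaxing under a constant input that avoids countably many resonant curves. After a generic step taking the noise amplitude from $\sigma_0$ to $\sigma$, the $N$-th root of the rate error has upper limit $\max(1,\sigma_0/\sigma-1)\max(e^{-t/\tau},1/2)$ at almost every time $t$, where $\tau$ is the membrane time constant. The closure thus converges geometrically if $\sigma_0\le2\sigma$, diverges during an initial transient if $2\sigma<\sigma_0<3\sigma$, and diverges at almost all times if $\sigma_0>3\sigma$. The same thresholds hold for any initial distribution with finite moments, in terms of the width of its tail. For coupled networks, simple roots of the linear stability equation that are not uncoupled eigenvalues are recovered within $2^{-N+o(N)}$.

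---

Low-dimensional descriptions of spiking networks are commonly obtained by keeping a few eigenmodes of the Fokker-Planck (FP) operator [1–4], or a few moments of the membrane potential [5]. Vinci, Benzi and Mattia [6] joined the two ideas. They recover the mode amplitudes from the moments by inverting a matrix $\mathbf U$, and then read off the firing rate. In their simulations two moments work well and six work better. They regard the infinite hierarchy as equivalent to the FP equation, under the hypothesis that $\mathbf U$ is invertible.

This raises a question: how far from equilibrium can the population be for additional moments to keep helping? The spectrum and root functions of the FP operator have recently been treated rigorously on a bounded voltage interval [7], but we know of no published result on the limit of this closure. The closest analogue is in kinetic theory, where Grad's Hermite expansion requires the temperature of the tail to be less than twice the reference one [8, 9].

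In this *Letter* we answer the question for leaky integrate-and-fire (LIF) neurons relaxing under a constant, nonresonant input. We show that the closure is a rational interpolation with prescribed poles, in the sense of Walsh [10]. Each added moment contributes the product of a number fixed by the initial state and a function of time that is independent of it. We compute the exponential rate of both factors.

***Population density approach —*** We set $\tau=1$. Each neuron obeys $dV=(\mu-V)dt+\sigma dW$ on $(-\infty,v_{\rm thr})$ and is reset to $v_{\rm res}<v_{\rm thr}$ as soon as it reaches threshold. In the variable $x=\sqrt2(v-\mu)/\sigma$ the FP operator is $\mathcal Lp=p''+(xp)'$, with absorption at $x_{\rm thr}$ and reinjection of the flux $\nu$ at $x_{\rm res}$. Integration by parts gives

$$\langle f|\mathcal Lp\rangle=\langle f''-xf'|p\rangle-[f(x_{\rm thr})-f(x_{\rm res})]\,\nu .\tag{1}$$

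Polynomials $f$ yield the moment equations of [6].

With $D$ the parabolic cylinder function, define

$$\psi_z(x)=e^{x^2/4}D_{-z}(-x),\qquad \Delta(z)=\psi_z(x_{\rm thr})-\psi_z(x_{\rm res}).$$

The function $\psi_z$ solves $\psi''-x\psi'=z\psi$, is entire in $z$, and grows at most polynomially as $x\to-\infty$. At negative integers it is a Hermite polynomial, $\psi_{-k}(x)=\mathrm{He}_k(-x)$ [11]. The first-passage time from $x$ has Laplace transform $\psi_s(x)/\psi_s(x_{\rm thr})$ [12]. Summing over successive spikes, the rate produced by an initial distribution $p_0$ has transform

$$\hat\nu(s)=\langle\psi_s|p_0\rangle/\Delta(s).\tag{2}$$

The numerator is entire when $p_0$ has finite moments.

The eigenvalues of $\mathcal L$ are the zeros of $\Delta$ [2, 7]. The simple zero $\lambda_0=0$ corresponds to the stationary density $\phi_0$, with rate $\Phi$. We list the others, $\lambda_1,\lambda_2,\dots$, with multiplicity, by nonincreasing real part and with conjugate pairs adjacent. For an eigenfunction $\phi_j$ of unit flux, Eq. (1) gives

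$$\langle\psi_s|\phi_j\rangle=\Delta(s)/(s-\lambda_j).\tag{3}$$

At a multiple eigenvalue we use generalized eigenfunctions, which give higher powers of the denominator.

Throughout we assume that the input is *nonresonant*:

$$\Delta(-k)\ne0,\qquad k=1,2,\dots\tag{4}$$

This removes countably many algebraic curves from the $(\mu,\sigma)$ plane. For $k=2$ it says that the denominator of the two-moment gains of [6] is nonzero.

***Accuracy of the truncated moment dynamics —*** The closure of order $N$ finds the combination $\phi_0+\sum_{j\le N}a_j\phi_j$ having the current moments of orders $1,\dots,N$, and inserts its flux in the moment equations. Let $\nu_N(t)$ be the resulting rate, starting from the exact moments of $p_0$. We call $N$ *real* if it does not split a conjugate pair. The *tail width* of $p_0$ is

$$r=\inf\{R>0:\ \langle e^{x^2/2R^2}|p_0\rangle<\infty\}\in[0,\infty].$$

In a *step*, $p_0$ is the stationary density of an earlier input $(\mu_0,\sigma_0)$. It is Gaussian below the reset, so $r=\sigma_0/\sigma$. We call the step *generic* if $(v_{\rm thr}-\mu_0)/\sigma_0^2\ne(v_{\rm thr}-\mu)/\sigma^2$.

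**Theorem.** *Assume (4), and let $p_0$ be a probability distribution on $(-\infty,x_{\rm thr})$ with finite moments. Then the closure is well defined at every order, and for every $t>0$*

$$\limsup_{N\to\infty}|\nu_N(t)-\nu(t)|^{1/N}\le\max(1,r-1)\,\max(e^{-t},\tfrac12).\tag{5}$$

*If $r>2$, or if $p_0$ comes from a generic step, equality holds for almost every $t$, even when $N$ is restricted to real orders.*

There are therefore three regimes, whatever the mean input, threshold and reset.

| Tail width | Behavior of $\nu_N(t)$ as $N\to\infty$ |
|---|---|
| $r\le2$ | converges geometrically to $\nu(t)$ for all $t>0$ |
| $2<r<3$ | unbounded for almost all $t<\log(r-1)$; converges for all $t>\log(r-1)$ |
| $r>3$ | unbounded for almost all $t>0$ |

The next five paragraphs give the proof.

***The closure as an interpolation —*** By Eq. (1), the truncated equations are solved by letting each retained mode evolve freely. Thus $\hat\nu_N(s)-\Phi/s$ is a polynomial of degree less than $N$ divided by $\prod_{j\le N}(s-\lambda_j)$. Matching moments is the same as matching the averages of $\psi_{-1},\dots,\psi_{-N}$. By (2)–(4) this means

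$$\hat\nu_N(-k)=\hat\nu(-k),\qquad k=1,\dots,N.\tag{6}$$

This problem has exactly one solution, so every truncation of $\mathbf U$ is invertible. Put

$$B_n(s)=\prod_{k=1}^n\frac{s+k}{s-\lambda_k},\qquad \hat b_n(s)=\frac{B_n(s)}{s+n}.$$

The difference $\hat\nu_n-\hat\nu_{n-1}$ vanishes at $-1,\dots,-(n-1)$, so it is a multiple $c_n\hat b_n$. Hence

$$\nu_N(t)=\Phi+\sum_{n=1}^Nc_n\,b_n(t),\tag{7}$$

where $b_n$ does not depend on $p_0$.

Take a contour enclosing $0,-1,\dots,-n$ and no $\lambda_j$ with $j\ge n$, and set

$$I_n(x,s)=\frac1{2\pi i}\oint\frac{\psi_z(x)}{\Delta(z)B_n(z)}\,\frac{dz}{z-s}.$$

The function $(\hat\nu-\hat\nu_n)/B_n$ is analytic inside the contour. The function $\hat\nu_n/B_n$ is analytic outside, vanishes at infinity, and equals $c_n/(n+\lambda_n)$ at $\lambda_n$. Cauchy's formula gives, for $s$ inside,

$$\hat\nu(s)-\hat\nu_n(s)=B_n(s)\langle I_n(\cdot,s)|p_0\rangle,\qquad c_n=-(n+\lambda_n)\langle I_n(\cdot,\lambda_n)|p_0\rangle.\tag{8}$$

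***Fast modes —*** The only spectral information we need is the following.

**Lemma 1.** *$\lambda_n/n\to-2$.*

*Proof.* The function $y=e^{-x^2/4}\psi_z$ is the solution of $y''=Qy$ recessive at $-\infty$, with $Q=z+x^2/4-1/2$. Let $z\to\infty$ in a sector $|\arg z|\le\pi-\delta$. Then $\mathrm{Re}\sqrt Q>0$ and $|Q|\ge c(|z|+x^2)$, so $\int_{\mathbb R}|Q^{-1/4}(Q^{-1/4})''|dx=O(1/|z|)$. This integral controls the relative error of the Liouville-Green approximation $Q^{-1/4}\exp\int^x\!\sqrt Q$ [13]. Uniformly for bounded $x$ we obtain

$$\psi_z(x)=\psi_z(0)\,e^{x^2/4+x\sqrt z}\,[1+o(1)].\tag{9}$$

The initial values are [11]

$$\psi_z(0)=\frac{2^{-z/2}\sqrt\pi}{\Gamma(\frac{1+z}2)},\qquad\psi_z'(0)=\frac{2^{(1-z)/2}\sqrt\pi}{\Gamma(\frac z2)}.$$

For bounded $x$ and large $z$ in any direction, Gronwall's inequality gives $|\psi_z(x)|\le e^{O(\sqrt{|z|})}(|\psi_z(0)|+|\psi_z'(0)|)$. So $\Delta$ has order at most one, and Hadamard's factorization yields $-(\log\Delta)''=\sum_{j\ge0}(z-\lambda_j)^{-2}$.

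By (9), $\Delta(z)=\psi_z(0)e^{O(\sqrt{|z|})}$ in each sector. Hence $\arg(-\lambda_j)\to0$, and Cauchy's estimates give $-(\log\Delta)''(s)\sim1/(2s)$ as $s\to+\infty$. It follows that $\sum_j(s+|\lambda_j|)^{-2}\sim1/(2s)$. By the Hardy-Littlewood Tauberian theorem for Stieltjes transforms [14], this implies $\#\{j:|\lambda_j|\le \ell\}\sim \ell/2$. ∎

Let $G(z)=2^{-z/2}\Gamma(1-z/2)$. With the reflection formula, the estimates just used become

$$\left|\frac{\psi_z(x)}{G(z)}\right|\le e^{\frac\pi2|\mathrm{Im}\,z|+O(\sqrt{|z|})},\qquad\left|\frac{\Delta(z)}{G(z)}\right|=\left|\sin\frac{\pi z}2\right|e^{O(\sqrt{|z|})}.\tag{10}$$

The first holds in all directions for bounded $x$, and the second in each sector.

From now on we rescale the Laplace variable as $n(w-1)$. By Lemma 1 and Riemann sums, $n^{-1}\log B_n(n(w-1))$ tends to

$$H(w)=\frac12\int_0^1\log\frac{w-\xi}{w+\xi}\,d\xi=w\log w-\frac{w-1}2\log(w-1)-\frac{w+1}2\log(w+1),\tag{11}$$

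uniformly for $w$ bounded away from $[-1,1]$. Its real part $h$ is continuous on $\mathbb C$, vanishes at infinity, and has the sign of $-\mathrm{Re}\,w$. Also $h(1)=-\log2$ and $H'=-\frac12\log(1-w^{-2})$.

Comparing each $|s-\lambda_k|$ with $|s+2k|$ shows further that $|B_n(s)|=e^{nh(1+s/n)+o(n)}$ uniformly for $|\arg s|\le3\pi/4$ and $|s|$ above a fixed constant. On compact sets avoiding the zeros and poles,

$$|B_n(s)/B_n(0)|=n^{\mathrm{Re}\,s/2+o(1)},\qquad |B_n(0)|=2^{-n}e^{o(n)},\tag{12}$$

because the $k$-th factor of $B_n(s)/B_n(0)$ has logarithm $(s/2k)[1+o(1)]$.

***Weight of the initial tail —*** We first bound the integrals in (8).

**Lemma 2.** *Fix $R\ge2$. For $s=\lambda_n$ or for bounded $s$, and uniformly in $x\le x_{\rm thr}$,*

$$|I_n(x,s)|\le(R-1)^n\,e^{o(n)}\,e^{x^2/2R^2}.$$

*Proof.* Fix $\epsilon>0$ and write $z=n(w-1)$, $y=\mathrm{Im}\,w$. We integrate over a rectangle with left side $\mathrm{Re}\,w=-q$, where $0<q<1$, and horizontal sides $y=\pm Y$. On its right side $\mathrm{Re}\,z$ is an odd integer nearest to $nY$. We take $Y$ so large that $|h|\le\epsilon$ on the last three sides.

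On this rectangle $V_n=G/(\Delta B_n)$ satisfies

$$n^{-1}\log|V_n|\to-h(w)-\tfrac\pi2|y|,\tag{13}$$

uniformly for $q$ in compact subsets of $(0,1)$. Away from the crossing $w=-q$ this follows from (10) and (11). Near the crossing $V_n$ has no zeros or poles, and

$$(\log V_n)''(z)=\sum_{k\ge1}(z-2k)^{-2}+\sum_{k=0}^n(z+k)^{-2}+\sum_{j>n}(z-\lambda_j)^{-2}=O(1/n).$$

So $n^{-1}\log V_n$ has bounded second derivative in $w$, and the convergence extends across the axis.

If $0\le x\le x_{\rm thr}$, then (10) and (13) bound the integrand by $e^{-nh+o(n)}\le e^{\epsilon n+o(n)}$, which suffices.

For $x\le0$ we use Tricomi's integral [11], valid for $\mathrm{Re}\,z>0$:

$$\psi_z(x)=\frac{2^{-z/2}}{\Gamma(z/2)}\int_0^1\frac{\omega^{z/2-1}}{\sqrt{1-\omega}}\exp\Big[-\frac{x^2\omega}{2(1-\omega)}\Big]d\omega .$$

Its continuation to all $z\ne2,4,\dots$ is

$$\psi_z(x)=\frac{G(z)}{2\pi i}\int\frac{u^{z/2-1}}{\sqrt{1+u}}\exp\Big[\frac{x^2u}{2(1+u)}\Big]du,$$

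on a loop from $-1$ to $-1$ around the origin, with $\theta=\arg u\in[-\pi,\pi]$. We choose the circle $\mathrm{Re}[u/(1+u)]=R^{-2}$, on which the exponential has modulus $e^{x^2/2R^2}$. Its polar equation is

$$-\log|u|=\tfrac12\log(R^2-1)+\mathrm{arsinh}(\kappa\cos\theta),\qquad\kappa=\frac{R^2-2}{2\sqrt{R^2-1}}.$$

Thus $0\le-\log|u|\le C(\pi-|\theta|)$. The second derivative of $-\log|u|$ has the sign of $-\cos\theta$, so this function is convex on $[\pi/2,\pi]$.

We exchange the two integrations. The left side of the rectangle may then be moved separately for each $u$. The inner integrand has size $e^{n\Psi+o(n)}$, with

$$\Psi=-h(w)-\tfrac12(\pi|y|+\theta y)-\tfrac12(1-\mathrm{Re}\,w)\log|u|.$$

If $Y\ge2C$, then $\Psi\le\epsilon$ on the horizontal and right sides. It remains to choose $q$ so that $\Psi\le\log(R-1)$ on the left side.

In the strip $-1<\mathrm{Re}\,w<0$, $\Psi$ is the real part of

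$$\Theta(w)=-w\log(-w)+\tfrac{w-1}2\log(1-w)+\tfrac{w+1}2\log(1+w)+\tfrac{w-1}2\log u .$$

It is concave on vertical lines, since

$$-2\partial_y^2\Psi=\frac{1-q}{(1-q)^2+y^2}+\frac{2q}{q^2+y^2}-\frac{1+q}{(1+q)^2+y^2}>0.$$

Suppose first that $|\theta|\le\pi/2$, and put $\rho=\sqrt{1+1/u}$. Then $w=-1/\rho$ stays in a compact subset of the strip. At this point $\Theta'=0$ and $\Psi=\log|\rho-1|$. We take the vertical line through it, and by concavity this is the maximum of $\Psi$ on the line. With $\varphi=\arg\rho$, the equation $\mathrm{Re}\,\rho^{-2}=R^{-2}$ gives

$$|\rho|=R\sqrt{\cos2\varphi}\le R\cos\varphi .$$

So $\rho$ lies in the disc with diameter $[0,R]$. As $R\ge2$, we get $|\rho-1|\le R-1$.

For $\pi/2\le\theta\le\pi$ we keep the line chosen at $\theta=\pi/2$. At each of its points $\Psi$ is convex in $\theta$. It is at most $\log(R-1)$ at $\theta=\pi/2$, and at most $-h\le0$ at $\theta=\pi$. Negative $\theta$ are symmetric, and $\epsilon$ was arbitrary. ∎

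**Lemma 3.** *Let $A=\limsup|c_n|^{1/n}$. Then $\max(1,A)=\max(1,r-1)$. For a generic step, $A\ge1$.*

*Proof.* Lemma 2 and (8) give $A\le\max(1,r-1)$. For the converse, suppose that $|c_n|\le C(R-1)^n$ with $R>2$. We show that $r\le R$. By (2), (6) and (7),

$$\langle\psi_{-k}|p_0\rangle=\Delta(-k)\Big[-\frac\Phi k+\sum_{n\le k}c_n\hat b_n(-k)\Big].$$

The function $\Delta(z)/[G(z)\prod_{j\le n}(z-\lambda_j)]$ is analytic in $|z+k|\le\epsilon k$. The logarithm of its modulus at the center is at most the mean over the boundary circle. There $|\Delta/G|\le e^{\pi\epsilon k/2+o(k)}$ by (10), while the mean of $\log|z-\lambda_j|$ is $\log\max(|k+\lambda_j|,\epsilon k)$. We apply Lemma 1 and then let $\epsilon\to0$. Uniformly in $n\le k$,

$$\frac1k\log\frac{|c_n\Delta(-k)\hat b_n(-k)|}{G(-k)}\le\int_0^{n/k}\log\frac{(R-1)(1-\xi)}{|1-2\xi|}\,d\xi+o(1).$$

The integral is largest at $n/k=R/(R+1)$, where it equals $\frac12\log(R^2-1)$. The term containing $\Phi$ is at most $G(-k)e^{o(k)}$.

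Since $G(-2j)=2^jj!$, every $R'>R$ satisfies $|\langle\mathrm{He}_{2j}|p_0\rangle|\le C'(2j-1)!!\,(R'^2-1)^j$. The identity

$$x^{2m}=(2m-1)!!\sum_{j=0}^m\binom mj\frac{\mathrm{He}_{2j}(x)}{(2j-1)!!}$$

now gives $\langle x^{2m}|p_0\rangle\le C'(2m-1)!!\,R'^{2m}$. Hence $r\le R$.

Finally, consider a step with $A<1$. Then $r\le2$, and (8), (12) and Lemma 2 give, for real $s\ge1$,

$$s\hat\nu(s)=\Phi+\sum_nc_n\prod_{k\le n}\frac{s+k-1}{s-\lambda_k}.$$

The $k$-th factor is $1+O(k/s)$, and has modulus at most one for large $k$. Each product is therefore $1+O(n^2/s)$, so $s\hat\nu(s)$ is a constant plus $O(1/s)$.

On the other hand, let $g=p_0''+(xp_0)'$ away from the reset. Integration by parts gives

$$s\hat\nu(s)=-p_0'(x_{\rm thr})+\frac{\langle\psi_s|g\rangle}{\Delta(s)}=-p_0'(x_{\rm thr})+\frac{g(x_{\rm thr})+o(1)}{\sqrt s}.$$

The last equality uses (9) and the fact that $\psi_s$ is positive and increasing in $x$. The stationary equation for $p_0$ yields

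$$g(x_{\rm thr})=\sqrt2\,\sigma\,p_0'(x_{\rm thr})\Big[\frac{v_{\rm thr}-\mu}{\sigma^2}-\frac{v_{\rm thr}-\mu_0}{\sigma_0^2}\Big].$$

This is nonzero for a generic step, which rules out $A<1$. ∎

***Time course of the corrections —*** Write $\gamma(t)=\max(e^{-t},1/2)$. To treat a conjugate pair as one correction, we slightly generalize $b_n$. Let $L_n(s)=\alpha_ns+\beta_n$ have real coefficients with $|\alpha_n|+|\beta_n|=1$, and put

$$\hat d_n(s)=\frac{L_n(s)B_n(s)}{(s+n)(s+n-1)}.$$

The choice $L_n=(s+n-1)/n$ gives $d_n=b_n/n$.

**Lemma 4.** *For every $t>0$, $|d_n(t)|\le\gamma(t)^ne^{o(n)}$. Along real orders, $|d_n|^{1/n}\to\gamma$ in measure on compact subintervals of $(0,\infty)$.*

*Proof.* We integrate $e^{st}\hat d_n(s)$ around its poles and split the result into three parts.

*Slow poles.* Fix a large $S$ with no eigenvalue on $|s|=S$. The residues in $|s|<S$ sum to a function $E_n(t)$ in a fixed finite-dimensional space of exponential polynomials. By (12) its norm is at most $|B_n(0)|n^{O(1)}$.

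Now fix two distinct nonzero eigenvalues. At one of them at least, $|L_n|$ exceeds a positive constant, and by (4) neither pole of $B_n$ is cancelled. The estimate (12) also applies to the leading Laurent coefficient at such a pole. Thus $\|E_n\|\ge|B_n(0)|n^{-M}$ for large $n$, with $M$ independent of $S$. We take $S>4M$.

*Inner contour.* The contour around the other poles begins with the arc $|s|=S$, $|\arg(-s)|\le\pi/4$. It continues on the rays $\arg s=\pm3\pi/4$ up to $|s|=\epsilon n$. On these rays all factors of $B_n(s)/B_n(0)$ are uniformly bounded. By Lemma 1, those with $k\ge C_0|s|$ have modulus at most $e^{-|s|/4k}$. Hence

$$|B_n(s)/B_n(0)|\le(C|s|/n)^{|s|/4},$$

which decreases with $|s|$ if $\epsilon$ is small. Together with (12) on the arc, this shows that the inner contour contributes $O(|B_n(0)|n^{-S/4})$.

*Outer contour.* Here the exponent is $F(w)=t(w-1)+H(w)$. Put $y_t=(e^{2t}-1)^{-1/2}$. Three facts follow from (11).

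1. On $[0,1]$, $\mathrm{Re}\,F$ is strictly convex, with end values $-t$ and $-\log2$. Near $w=1$ it equals $-\log2-\frac12\mathrm{Re}(w-1)\log|w-1|+O(|w-1|)$. This is below $-\log2$ when $|\arg(1-w)|\le\pi/4$.
2. On the imaginary axis $\mathrm{Re}\,F=-t$. Its horizontal derivative, $t-\frac12\log|1-w^{-2}|$, is negative near $iy$ for $0\le y<y_t$ and positive throughout $\mathrm{Im}\,w>y_t$.
3. The point $iy_t$ is a simple saddle, with $F''(iy_t)=-i/(y_t+y_t^3)$.

Starting from $1+\epsilon e^{3\pi i/4}$, we descend almost to the real axis and follow it until just right of the origin. We then ascend just right of the imaginary axis, cross $iy_t$ in the direction $e^{3\pi i/4}$, and continue horizontally to $-\infty$. The lower path is the mirror image. On these paths $\mathrm{Re}\,F<\log\gamma(t)$, except possibly at the saddles, where it equals $-t$. This proves the upper bound.

For $t>\log2$ the outer part is exponentially smaller than $|B_n(0)|$, so $d_n=E_n+o(\|E_n\|)$ locally uniformly. The functions $E_n/\|E_n\|$ lie in a compact family of nonzero analytic functions. On a compact interval, the set where their modulus is below $\eta$ therefore has measure tending to zero with $\eta$, uniformly in $n$. This gives convergence in measure.

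For $t<\log2$ the saddles dominate. Near $iy_t$ the exact exponent $t(w-1)+n^{-1}\log B_n$ converges to $F$ with all its derivatives. It thus has a simple critical point $w_n(t)\to iy_t$, and the critical value has $t$-derivative $w_n-1$. Because $L_n$ is real, the amplitude $L_n(n(w-1))/(n|\alpha_n|+|\beta_n|)$ is bounded and bounded away from zero there. For real orders the two saddle contributions are conjugate, and the saddle-point method gives, locally uniformly,

$$d_n(t)=e^{-nt+o(n)}\,[\cos n\vartheta_n(t)+o(1)],\qquad\vartheta_n'(t)\to y_t>0.$$

The set where $|\cos n\vartheta_n|<\eta$ has measure $O(\eta)$, which again gives convergence in measure. ∎

***Summing the hierarchy —*** We first identify the sum of (7) when $p_0$ is a point mass at $x<x_{\rm thr}$. Lemma 2 with $R=2$, (8) and (12) give $|c_n|\le e^{o(n)}$ and $\hat\nu_N\to\hat\nu$ pointwise.

By (9), $\hat\nu$ can be inverted on a contour made of the rays $\arg s=\pm(\pi/2+\delta)$ joined by a large fixed arc on the right. For small $\delta$, the quantity $\frac t2\mathrm{Re}(w-1)+h(w)$ is below a negative constant on the rescaled rays. Indeed, $h<0$ on their compact part $\mathrm{Re}\,w\ge1/2$, while on the rest $|w|$ is so large that $h<t/8$. So $\int|e^{st}\hat b_n(s)||ds|$ decays geometrically in $n$. Termwise inversion gives

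$$\nu(t)=\Phi+\sum_{n\ge1}c_nb_n(t).\tag{14}$$

Now take a general $p_0$. If the right side of (5) is below one, choose $R>\max(2,r)$ with $(R-1)\gamma(t)<1$. Lemmas 2 and 4 allow us to integrate (14) over $x$ by dominated convergence. The tail of the series then gives (5). If the right side of (5) is at least one, the bound follows directly from the partial sums (7).

In the two equality cases, Lemma 3 gives $A=\max(1,r-1)$. Let $N'<N$ be consecutive real orders. The increment $\hat\nu_N-\hat\nu_{N'}$ is $B_N(s)/[(s+N)(s+N-1)]$ times

$$c_N(s+N-1)\qquad\text{or}\qquad c_N(s+N-1)+c_{N-1}(s-\lambda_N),$$

according as $N'=N-1$ or $N'=N-2$. This polynomial is real, so we can write $\nu_N-\nu_{N'}=C_Nd_N$ with $C_N\ge0$. Since $N-1+\lambda_N\sim-N$, the number $C_N$ is within a power of $N$ of the largest $|c_n|$ involved. Hence $\limsup C_N^{1/N}=A$.

Choose a subsequence attaining this upper limit. By Lemma 4 it has a further subsequence on which $|d_N|^{1/N}\to\gamma$ almost everywhere. One of the errors at $N$ and $N'$ is at least $C_N|d_N|/2$, so equality holds in (5). ∎

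***Coupled networks and mode amplitudes —*** The theorem also constrains recurrent networks with a fixed transmission delay. If such a network is at a stationary state and its external input is stepped, the total input stays constant for one delay, in both the exact and the truncated dynamics. On that interval the theorem applies at any coupling strength, provided this input satisfies (4).

Near equilibrium we can also treat the instantaneous coupling of [6], where $\mu=KJ\nu+\mu_{\rm ext}$ and $\sigma^2=KJ^2\nu+\sigma_{\rm ext}^2$ for $K$ contacts of efficacy $J$. Let $\chi_\mu$ and $\chi_{\sigma^2}$ be the linear response functions of the rate. When linearizing the closure, we follow the retained eigenvalues continuously.

**Corollary 1.** *At a nonresonant stationary state, the closure reproduces both response functions within $2^{-N+o(N)}$, uniformly on compact sets free of eigenvalues of $\mathcal L$. Each simple root of the stability equation $KJ\chi_\mu+KJ^2\chi_{\sigma^2}=1$ in such a set lies within $2^{-N+o(N)}$ of a root of the truncated equation.*

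*Proof.* For $\zeta=\mu$ or $\sigma^2$, an infinitesimal step gives $\chi_\zeta(s)=\partial_\zeta\Phi-s\langle\psi_s|\partial_\zeta\phi_0\rangle/\Delta(s)$, with the derivative taken at fixed $v$. The closure replaces the last ratio by its interpolant. Now $\partial_\zeta\phi_0$ is a multiple of the difference of two probability distributions with $r\le1$. Apply (8), (12) and Lemma 2 with $R=2$, and then Rouché's theorem. ∎

An accurate rate does not imply accurate amplitudes.

**Corollary 2.** *Assume (4) and simple eigenvalues. In either equality case of the theorem, the initial amplitudes $a_j^{(N)}$ obtained by inverting $\mathbf U$ at order $N$ satisfy*

$$\limsup_{N\to\infty}\ \max_{j\le N}|a_j^{(N)}|^{1/N}\ge(1+\sqrt2)\max(1,r-1).$$

*Proof.* Fix a nonreal $w$ and evaluate $\hat\nu_N-\hat\nu_{N'}$ at $s=N(w-1)$. Its modulus is $C_Ne^{Nh(w)+o(N)}$. By partial fractions it is also at most a constant times the largest amplitude at orders $N$ and $N'$. Now let $w\to-1/\sqrt2$, where $h=\log(1+\sqrt2)$. ∎

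Thus after an arbitrarily small generic step, the rate converges geometrically while the amplitudes that produce it become exponentially large.

***Discussion —*** Under a constant nonresonant input, the large-order behavior of the closure is governed by the hyperpolarized tail of the initial density. The mean input, threshold and reset drop out because the spectrum enters only through $\lambda_n\sim-2n$. A step of the mean or an increase of the noise never prevents convergence, whereas a large decrease of the noise does. If $\sigma^2$ is proportional to the presynaptic rate, the two thresholds correspond to a fourfold and a ninefold drop of that rate. Beyond the second, the truncations diverge even at times when the true population is arbitrarily close to equilibrium. Invertibility of every truncation of $\mathbf U$ is therefore not enough for the hierarchy to recover the FP dynamics. On the other hand, the closure converges well beyond the Grad-type condition, which here would read $r<\sqrt2$.

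These results are asymptotic in $N$. The subexponential factors depend on the parameters and may matter at the low orders simulated in [6]. We have not decided convergence when the right side of (5) equals one. Continuously varying inputs of finite amplitude, including nonlinear oscillations of coupled networks, also remain open.

---

[1] B. W. Knight, Neural Comput. **12**, 473 (2000).

[2] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[3] E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. **9**, e1003301 (2013).

[4] B. Pietras, N. Gallice, and T. Schwalger, Phys. Rev. E **102**, 022407 (2020).

[5] Y. Shao, J. Zhang, and L. Tao, PLoS Comput. Biol. **16**, e1007265 (2020).

[6] G. V. Vinci, R. Benzi, and M. Mattia, *Self-consistent moment dynamics for networks of spiking neurons*, arXiv:2507.05117 (2025).

[7] L. Falorsi, G. V. Vinci, and M. Mattia, *Spectral theory for population density dynamics of spiking neurons with refractoriness*, arXiv:2607.20699 (2026).

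[8] L. H. Holway, Phys. Fluids **7**, 911 (1964).

[9] Z. Cai and M. Torrilhon, *On the Holway-Weiss debate*, arXiv:1909.06157 (2019).

[10] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (AMS, 1935), Ch. VIII.

[11] *NIST Digital Library of Mathematical Functions*, §§12.2, 12.7, 12.9, 13.4.

[12] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).

[13] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974), Ch. 6, §11.

[14] G. H. Hardy and J. E. Littlewood, Proc. London Math. Soc. (2) **30**, 23 (1930).
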